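# A Sharp Threshold for Selecting the Number of Principal Components in Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Criteria for the number of functional principal components are known to be consistent when the nonzero eigenvalues are large enough. We determine how large an eigenvalue must be in order to be counted. We study $n$ Gaussian curves with $r$ square-integrable derivatives, each measured with Gaussian error at $m$ random times, where $m\ge2$ is fixed, or $m\to\infty$ with $m=O(n^{r-1/4})$. The design density and the error variance are smooth and unknown. Under a bound on the roughness of the covariance, there is a critical eigenvalue $\omega^*$ of order $(nm^2)^{-2r/(4r+1)}$, and we give its exact constant. One selector, which uses no knowledge of the model, counts every eigenvalue above $(1+\epsilon)\omega^*$ without exceeding the true rank, with probability tending to one. No selector has this guarantee at $(1-\epsilon)\omega^*$. The rank may diverge and eigenvalues may be tied. In this setting the selector adapts to unknown eigenvalue decay, which Li, Wang and Carroll (2013) posed as an open problem.

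**Key Words:** Adaptation; Functional data analysis; Minimax testing; Model selection; Phase transition; Principal components.

**Short title:** A Sharp Threshold in Functional Data

## 1 Introduction

Functional principal component analysis requires a choice of the number of components. Measurement error makes the choice difficult, because the observations have a covariance of full rank whatever the dimension of the curves (Hall and Vial, 2006). Yao, Müller and Wang (2005) proposed an AIC that charges one parameter per component. Li, Wang and Carroll (2013) objected that a component contains an unknown function, and asked what it should cost. They proved consistency of a marginal BIC, and of criteria in the style of Bai and Ng (2002) for dense data, when the rank and eigenvalues are fixed. Their treatment of a diverging rank needs the decay rate of the eigenvalues, and they left adaptation to that rate open.

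Later work includes the bootstrap rank test of Chakraborty and Panaretos (2022) for a fixed grid and the ladle estimator of Zhang, Sang and Qin (2025). Yan and Yao (2026) obtain minimax rates for estimating the covariance and eigenfunctions of growing index. None of these papers determines how small an eigenvalue can be counted.

We answer that question, including the constant, for smooth Gaussian curves with Gaussian errors under a random design. The number $m$ of measurements per curve is fixed or grows at most as $n^{r-1/4}$, where $r$ is the order of smoothness. The threshold is local: its constant records how the other components, the error variance and the design hide a weak component. A single selector attains it. The selector uses conditional-expectation residuals to find a small subspace, and then applies a marginal criterion inside that subspace.

The closest mathematical results concern spiked random matrices. These include the transition of Baik, Ben Arous and Péché (2005), the second-moment lower bounds of Perry et al. (2018), and thresholds under inhomogeneous noise (Guionnet et al., 2022; Mergny, Ko and Krzakala, 2024; Bandeira et al., 2024; De and Kunisky, 2025). There the dimension and the distribution or profile of the spike are given. Here the component is an arbitrary smooth function, and it must be counted among an unknown number of others.

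We borrow two further ideas. Our spectral filter solves Ermakov's (1990) extremal problem for signal detection in a Sobolev ellipsoid. Our matrix U-statistic is a version of the self-avoiding walk statistics of Massoulié (2014) and Hopkins and Steurer (2017), and of the cycle statistics of Kong and Valiant (2017).

Section 2 gives the model and defines the threshold. Section 3 constructs the selector and states the theorems. Section 4 discusses their scope and the case of diverging rank. The proofs are in the **Supplementary Material**.

## 2 The model and its critical eigenvalue

### 2.1 Data structure and assumptions

Let $X_1,\dots,X_n$ be independent copies of a Gaussian process $X$ on $[0,1]$ with mean $\mu$ and covariance $R(s,t)=\sum_j\omega_j\psi_j(s)\psi_j(t)$, where $\omega_1\ge\omega_2\ge\dots\ge0$ and the $\psi_j$ are orthonormal. We observe
$$W_{ij}=X_i(t_{ij})+\sigma(t_{ij})\varepsilon_{ij},\qquad j=1,\dots,m, \tag{1}$$
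together with the times $t_{ij}$. The times have density $f$, the $\varepsilon_{ij}$ are standard normal, and all curves, times and errors are independent. Put
$$N=nm(m-1),\qquad p_0=\#\{j:\omega_j>0\}\le\infty,\qquad p(\rho)=\#\{j:\omega_j\ge\rho\}.$$

We write $\|\cdot\|$ for the $L^2$ or operator norm, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Also, $H^r$ is the $L^2$ Sobolev space, $\preceq$ is the semidefinite order and $\Pi_V$ is the projection on $V$. A scalar added to a matrix stands for a multiple of the identity.

The integer $r\ge1$, the number $L>0$ and the density $f$ are fixed. The quantities $\mu,R,\sigma^2$ and $m$ may depend on $n$. The assumptions are as follows.

(C.1) $f\in H^{r+1}$ and $\min f>0$.

(C.2) $\mathrm E\|X\|_{H^r}^2$, $\|\sigma^2\|_{H^r}$ and $\|\sigma^{-2}\|_\infty$ are bounded uniformly in $n$.

(C.3) The roughness $\mathcal L(R)=\sup_{\|u\|\le1}\mathrm{var}\langle X^{(r)},u\rangle$ is at most $L$.

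(C.4) Either $m\ge2$ is fixed (sparse data), or $m\to\infty$ and $m=O(n^{r-1/4})$ (dense data).

For a single component, $\mathcal L(R)=\omega_1\|\psi_1^{(r)}\|^2$. The threshold will not depend on the bounds in (C.2).

### 2.2 The critical eigenvalue

For one curve, let $P$ be the inverse of the $m\times m$ matrix with entries $R(t_j,t_k)+\sigma^2(t_j)1_{j=k}$. Define
$$Q(s,t)=\begin{cases}\mathrm E(P_{11}P_{22}+P_{12}^2\mid t_1=s,\ t_2=t)&\text{for sparse data},\\ \sigma^{-2}(s)\sigma^{-2}(t)&\text{for dense data}.\end{cases} \tag{2}$$
Let $I(s,t)=f(s)f(t)Q(s,t)$, and let $bIb$ be the operator with kernel $b(s)I(s,t)b(t)$. The information about a weak component is
$$\mathcal I=\inf\Big\{\|bIb\|:\ b\ge0\text{ continuous},\ \int b=1\Big\}. \tag{3}$$
The function $b$ describes how the component spreads its variance over time. The critical eigenvalue is
$$\boxed{\ \omega^*=(4r+1)^{\frac{2r+1}{4r+1}}\;L^{\frac1{4r+1}}\;\{(4r+2)\pi N\mathcal I\}^{-\frac{2r}{4r+1}}.\ } \tag{4}$$
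Equivalently, $\omega^*$ and an effective dimension $K^*$ solve
$$N\mathcal I\,\omega^{*2}=\frac{4r+1}{4r+2}K^*,\qquad(\pi K^*)^{2r}\omega^*=(4r+1)L. \tag{5}$$

For dense data, the Cauchy–Schwarz inequality gives $\mathcal I^{-1}=\int\sigma^4/f^2$, so the other components cost nothing. For sparse data they matter. For example, take $f=1$, constant $\sigma$ and a random intercept of variance $\omega_1$. Then $\mathcal I=\sigma^{-4}\{(1-\beta)^2+\beta^2\}$ with $\beta=\omega_1/(\sigma^2+m\omega_1)$.

## 3 Methodology

### 3.1 A marginal criterion on a subspace

Let $V\subset L^2$ have dimension at most $d$, and let $\varphi(t)$ be the vector of an orthonormal basis of $V$. Put
$$z_{ij}=W_{ij}\varphi(t_{ij}),\qquad\bar z_i=\frac1m\sum_jz_{ij},\qquad C_i=\frac1{m(m-1)}\sum_{j\ne k}z_{ij}z_{ik}^{\rm T}.$$
From $n'=\lceil n/\log n\rceil$ disjoint pairs $(i,i')$ of curves, form
$$\widehat R_V=\frac1{2n'}\sum_{(i,i')}(C_i+C_{i'}-\bar z_i\bar z_{i'}^{\rm T}-\bar z_{i'}\bar z_i^{\rm T}).$$
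Its mean is $R_V=\mathrm{cov}(\int fX\varphi)$, which has rank at most $p_0$ for every $V$. With $\widehat\omega_1\ge\widehat\omega_2\ge\cdots$ the eigenvalues of $\widehat R_V$, define
$$PC_V(p)=\sum_{j>p}\widehat\omega_j+p\,\tau(d),\qquad\tau(d)=(\log n)^2(d/N)^{1/2}. \tag{6}$$
The smallest minimizer is the number of $\widehat\omega_j$ exceeding $\tau(d)$.

This penalty is too large when $d$ is of order $K^*$. We therefore look for a much smaller space that retains some part of every component above the threshold.

### 3.2 Choosing the subspace from residuals

A *configuration* consists of positive integers $r$ and $J$, positive rationals $c,b_1,\dots,b_J$, and a working model as described below.

Divide $[0,1]$ into $J$ equal bins $\mathcal B_a$. On each bin take an orthonormal eigenbasis of the form $\int(u^{(r)})^2$ on $H^r(\mathcal B_a)$. Denote all these functions by $\phi_x$, with eigenvalue $\gamma_x$ and bin $a(x)$. Put
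$$K=cN^{1/(4r+1)},\qquad\kappa=K/\log^5n,\qquad d=\lceil Ke^{-(\log n)^{1/3}}\rceil,\qquad w_x=\{1-\gamma_x/(\pi K)^{2r}\}_+ .$$
The low and high frequencies are
$$\mathcal X_0=\{x:\gamma_x\le(\pi\kappa)^{2r}\},\qquad\mathcal X_1=\{x:(\pi\kappa)^{2r}<\gamma_x<(\pi K)^{2r}\}.$$
Let $\phi=(\phi_x)_{x\in\mathcal X_1}$, and let $M$ be the diagonal matrix with entries $M_x=b_{a(x)}w_x$, $x\in\mathcal X_1$.

The working model turns each curve into a matrix $Y$. It consists of step functions on the bins, with rational values, and has one of two types.

*Sparse type.* The model is a mean $\tilde\mu$, a covariance $\tilde R\succeq0$ and a variance $\tilde\sigma^2>0$. Let $\tilde P$ be the corresponding version of $P$, and put
$$e_j=\sum_k\tilde P_{jk}\{W_k-\tilde\mu(t_k)\},\qquad Y=\frac1{m(m-1)}\sum_{j\ne k}(e_je_k-\tilde P_{jk})\phi(t_j)\phi(t_k)^{\rm T}.$$
Here $\tilde\sigma^2(t_j)e_j$ is the residual from the conditional-expectation fit of Yao et al. (2005) under the working model.

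*Dense type*, for $m\ge3$. The model is a variance $\tilde\sigma^2>0$. On each bin let $\widehat X$ be the average of those among the first $m_0=\lfloor\sqrt m\rfloor$ observations that fall in the bin, or zero if there are none. Put $e_j=\{W_j-\widehat X(t_j)\}/\tilde\sigma^2(t_j)$. Let $Y$ be the average of $e_je_k\phi(t_j)\phi(t_k)^{\rm T}$ over distinct $j,k>m_0$.

Set aside $2n'$ curves for validation and call the others the training sample. For a given configuration, take three steps.

1. Compute $\widehat R_{V_0}$ from $2n'$ training curves, where $V_0=\mathrm{span}\{\phi_x:x\in\mathcal X_0\}$. Let $U_0\subset V_0$ be the span of its $d$ leading eigenfunctions.
2. Let $\ell=\lceil\sqrt{\log n}\rceil$ and $q=\ell^2$. Form $q$ disjoint training groups of size $\lfloor(n-2n')/q\rfloor$, and let $S_i$ be the average of $M^{1/2}YM^{1/2}$ in group $i$. Let $Z$ be the average of $S_{i_1}\cdots S_{i_\ell}$ over all sequences of distinct indices. This matrix is symmetric. Let $U_1$ be the span of its eigenvectors for the $d$ eigenvalues of largest absolute value.
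3. Let $V$ be spanned by $U_0$ and the functions $1_{\mathcal B_a}u^{\rm T}M^{1/2}\phi$, for $u\in U_1$ and $a\le J$. On the validation sample, find the smallest minimizer of (6), using the dimension bound $d'=(J+1)d$.

If a matrix has fewer than $d$ eigenvectors, all are kept. Call a configuration *admissible* if its type is defined, $d'\le n^{1/2}$, and $\sup_t\sum_{x\in\mathcal X_0\cup\mathcal X_1}\phi_x^2(t)\le d'n^{1/8}$.

Fix any enumeration of the countably many configurations. The selector $\widehat p$ is the largest output of Step 3 over the admissible ones among the first $\lceil\log n\rceil$, or zero if there are none. It does not use the true $r$, $L$, $f$, $\mu$, $R$ or $\sigma^2$. Step 2 needs only $q^\ell=n^{o(1)}$ products.

### 3.3 Optimality of the selector

**Theorem 1** *Under (C.1)–(C.4), for every $\epsilon>0$,*
$$\mathrm{pr}\big[\,p\{(1+\epsilon)\omega^*\}\le\widehat p\le p_0\,\big]\to1 .$$
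*In particular, $\mathrm{pr}(\widehat p=p_0)\to1$ if all nonzero eigenvalues are at least $(1+\epsilon)\omega^*$.*

Since the model may vary with $n$, the convergence is uniform over models that share the bounds in (C.2). The next theorem shows that the constant cannot be lowered, even when the null model is completely known.

**Theorem 2** *Fix $\epsilon\in(0,1)$. Consider null models that satisfy (C.1), (C.2), (C.4) and $\limsup\mathcal L(R)<L$, and whose nonzero eigenvalues are all at least $\omega^*$. Let $p_0$ and $\omega^*$ refer to the null. For large $n$ there is a finite set $\mathcal A_n$ of alternative models, with the same $f$, $\mu$ and $m$, such that:*

*(i) the alternatives satisfy (C.3), they satisfy (C.2) with a common bound, and their $R$ and $\sigma^2$ are uniformly within $O(\omega^*)$ of those of the null;*

*(ii) every alternative has $\omega_{p_0+1}\ge(1-\epsilon)\omega^*$;*

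*(iii) every sequence of tests satisfies*
$$\liminf_n\Big\{\mathrm{pr}_{\rm null}(\text{reject})+\max_{\mathcal A_n}\mathrm{pr}(\text{accept})\Big\}>0 .$$
*In addition, any one of the following can be required: (a) $\sigma^2$ is changed only by an additive constant; (b) every alternative has rank $p_0+1$; (c) if $m\ge n^{1/(4r-1)}$, every alternative has rank $p_0+1$ and $\sigma^2$ is unchanged.*

By (i), the alternatives have critical eigenvalue $\{1+o(1)\}\omega^*$. Applying (iii) to the test that rejects when a selector exceeds $p_0$ shows that no selector satisfies Theorem 1 with $1+\epsilon$ replaced by a constant below one. By (a), this remains true if the errors are known to be homoscedastic.

## 4 Summary

### 4.1 Scope of the results

Equation (5) gives the cost of a nonparametric component. Its signal-to-noise ratio $N\mathcal I\omega^2$ must exceed an effective number of parameters, $K^*(4r+1)/(4r+2)$. Sparse and dense data have the same exponent and differ only through $\mathcal I$.

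The results assume Gaussian data and a common $m$ in the range (C.4). They are asymptotic. The tuning was chosen for the proof, and we have not studied the selector numerically.

Theorem 2 rules out vanishing error, but not all power below $\omega^*$. Its alternatives in case (a) also contain components much smaller than $\omega^*$. We therefore do not claim sharpness when $m<n^{1/(4r-1)}$, the errors are known to be homoscedastic, and such small components are excluded as well.

### 4.2 The case of diverging rank

Condition (C.2) implies (C.3) for some $L$, so Theorem 1 has the following immediate consequence.

**Corollary 1** *Assume (C.1), (C.2) and (C.4). Suppose that $\omega_j\ge C^{-1}j^{-\alpha}$ for $j\le p_0$, with constants $C,\alpha>0$, and that $p_0=o(N^{2r/\{(4r+1)\alpha\}})$. Then $\mathrm{pr}(\widehat p=p_0)\to1$.*

Li et al. (2013, Section 6.2) require $m\to\infty$, $p_0^{2\alpha+3}=o\{\min(n,m)\}$, separated eigenvalues and a penalty that depends on $\alpha$. For Gaussian data, Corollary 1 allows a faster growth of $p_0$ and holds with two observations per curve. It needs neither eigengaps nor the value of $\alpha$.

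---

# Supplementary Material

## S.1 Preliminaries

Constants $C$ do not depend on $n$. By (C.2) and Gaussianity, all moments of $\|X\|_{H^r}$ and $\|X\|_\infty$ are bounded. The functions $\mu,R,\sigma^2$ are bounded and equicontinuous, and $I$ depends continuously on them in the supremum norm. Hence the kernels $I$ form a relatively compact set of continuous functions, bounded away from zero.

The quantity $\mathcal I$ is monotone and homogeneous in $I$, and $\min I\le\mathcal I\le\max I$. Step functions $b$ may also be used in (3), because $\|bIb\|$ is continuous in $b\in L^2$. By (5) and (C.4),
$$K^*\asymp N^{1/(4r+1)}=O(n^{1/2}),\qquad\omega^*\asymp K^{*-2r}\asymp(K^*/N)^{1/2},\qquad m\omega^*\asymp(K^*/n)^{1/2}.$$
Put
$$c_1=\int_0^1(1-x^{2r})dx=\frac{2r}{2r+1},\qquad c_2=\int_0^1(1-x^{2r})^2dx=\frac{8r^2}{(2r+1)(4r+1)}.$$
Then $\int_0^1x^{2r}(1-x^{2r})dx=c_1/(4r+1)$, and (5) gives
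$$N\mathcal I\omega^{*2}=\frac{c_1^2}{c_2}K^*,\qquad\frac{4r}{4r+1}\,\omega^*=\Big(\frac{c_2K^*}{N\mathcal I}\Big)^{1/2}. \tag{S.1}$$

The $k$th eigenvalue of the form $\int_0^1(u^{(r)})^2$ is asymptotic to $(\pi k)^{2r}$, both on $H^r$ and on $H_0^r$. This follows from the min–max principle, since each domain differs from the periodic one by $r$ dimensions. Expanding $X$ in the first of these eigenbases gives $j\omega_{2j}\le\sum_{i>j}\omega_i\le Cj^{-2r}$. Therefore
$$\omega_j\le Cj^{-2r-1}. \tag{S.2}$$

For a fixed configuration, $|\mathcal X_0|\sim\kappa$, $|\mathcal X_1|\sim K$, and $\sum_{a(x)=a}w_x^2\sim c_2K/J$. Moreover, if $u$ is in $H^r$ on each bin,
$$\sum_x\gamma_x\langle u,\phi_x\rangle^2=\|u^{(r)}\|^2,\qquad\text{so that}\qquad\Big|\int u\phi\Big|\le(\pi\kappa)^{-r}\|u^{(r)}\|. \tag{S.3}$$

## S.2 Technical lemmas

**Lemma S.1** *(i) The kernel $Q$ in (2) is positive semidefinite, also when it is computed from a working model.*

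*(ii) Let $\tilde I$ be a positive semidefinite $J\times J$ matrix with positive entries. Let $b^*$ minimize $\|(b_a\tilde I_{aa'}b_{a'}/J)_{a,a'}\|$ over $b\ge0$ with $\sum b_a=J$, and let $\lambda$ be the minimum. Then all $b_a^*>0$, and there is a vector $g$ with $gg^{\rm T}\preceq\tilde I$ and $b_a^*g_a^2=\lambda$ for all $a$.*

**Proof.** (i) The dense case is clear. In the sparse case fix $t_3,\dots,t_m$. Let $R^\circ$ be the conditional covariance of $X$ given $W_3,\dots,W_m$. Put $h(t)=R^\circ(t,t)+\sigma^2(t)$ and $\varrho(s,t)=R^\circ(s,t)/\{h(s)h(t)\}^{1/2}$. The leading $2\times2$ block of $P$ is the inverse of the conditional covariance of $(W_1,W_2)$. Hence
$$P_{11}P_{22}+P_{12}^2=\frac{1+\varrho^2}{h(s)h(t)(1-\varrho^2)^2}=\frac{\sum_{k\ge0}(2k+1)\varrho^{2k}(s,t)}{h(s)h(t)}.$$
This is positive semidefinite by the Schur product theorem, and so is its expectation.

(ii) At $b^*$ the top eigenvalue is simple, with a unit eigenvector $u\ge0$. Put $h_a=b_a^*u_a/(J\lambda)^{1/2}$ and $g=\tilde Ih$, so that all $g_a>0$. Then $h^{\rm T}\tilde Ih=1$, and the Cauchy–Schwarz inequality gives $gg^{\rm T}\preceq\tilde I$.

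The eigenvalue equation reads $u_a=b_a^*g_a/(J\lambda)^{1/2}$. The derivative of the top eigenvalue in $b_a$ is therefore $2b_a^*g_a^2/J$. Moving mass out of a positive coordinate cannot lower the eigenvalue, so these derivatives are all positive and equal. Finally, $\sum u_a^2=1$ gives $b_a^*g_a^2=\lambda$. ∎

**Lemma S.2** *For a fixed configuration with the true $r$,*
$$\sup_t\sum_{x\in\mathcal X_0\cup\mathcal X_1}\phi_x^2(t)\le CK,\qquad\Big|\int_{\mathcal B_a}f\phi\Big|\le C\kappa^{-r-1/2}.$$
*In particular, the configuration is admissible for large $n$ if its type is defined.*

**Proof.** On a bin, the Gagliardo–Nirenberg inequality states that
$$\|u^{(i)}\|_\infty\le Ck^{i+1/2}(\|u\|+k^{-r}\|u^{(r)}\|)\qquad(0\le i<r,\ k\ge1).$$
Taking $i=0$ and $k=K$ gives $\|u\|_\infty^2\le CK\|u\|^2$ on the span in question. This is the first bound.

For the second, let $u=\sum u_x\phi_x$ have norm one, with $x\in\mathcal X_1$ and $a(x)=a$. Put $\tilde u=\sum\gamma_x^{-1}u_x\phi_x$. Then $\|\tilde u\|\le\kappa^{-2r}$, $\|\tilde u^{(r)}\|\le\kappa^{-r}$ and $\langle f,u\rangle=\int_{\mathcal B_a}f^{(r)}\tilde u^{(r)}$. One integration by parts and (C.1) bound this by $C\|\tilde u^{(r-1)}\|_\infty\le C\kappa^{-r-1/2}$. ∎

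**Lemma S.3** *Let $V$ be nonrandom, with $\dim V\le d\le n^{1/2}$ and $\sup_t|\varphi(t)|^2\le dn^{1/8}$, and let $\tau=\tau(d)$. With probability at least $1-C/\log^2n$, where $C$ does not depend on $V$ or $d$,*
$$(R_V-\tau)/2\preceq\widehat R_V\preceq(3R_V+\tau)/2 .$$

**Proof.** We use Theorem I of Tropp (2015): independent centered symmetric matrices $B_i$ of order at most $n$ satisfy
$$\Big(\mathrm E\Big\|\sum B_i\Big\|^2\Big)^{1/2}\le C\Big(\log n\,\Big\|\sum\mathrm EB_i^2\Big\|\Big)^{1/2}+C\log n\,\big(\mathrm E\max_i\|B_i\|^2\big)^{1/2}. \tag{S.4}$$
We apply it to $T(\widehat R_V-R_V)T$, where $T=(R_V+\tau)^{-1/2}$, with one summand per pair of curves. Note that $(m\tau)^2\asymp d\log^4n/n$, so $m\tau\le1$ for large $n$.

Subtracting a constant vector from all $z_{ij}$ leaves $\widehat R_V$ unchanged, so we center them. For one curve write $Tz_j=\xi+\zeta_j$, where $\xi=\mathrm E(Tz_j\mid X)$. Then $\xi$ is centered normal with covariance $TR_VT\preceq1$. Given $X$, the $\zeta_j$ are independent and centered, with covariance at most $C(1+\|X\|_\infty^2)/\tau$. We have
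$$TC_iT=\xi\xi^{\rm T}+(\xi\bar\zeta^{\rm T}+\bar\zeta\xi^{\rm T})+\frac1{m(m-1)}\sum_{j\ne k}\zeta_j\zeta_k^{\rm T}.$$
In the square of the last sum, only products with the same unordered pair of indices have nonzero mean. Using $(B+B^{\rm T})^2\preceq2(BB^{\rm T}+B^{\rm T}B)$, the expected squares of the three terms have norms at most $Cd$, $Cd/(m\tau)$ and $Cd/(m\tau)^2$.

The vectors $T\bar z_i$ and $T\bar z_{i'}$ are independent, with second moment matrices at most $C/(m\tau)$. So the cross-curve term also obeys the bound $Cd/(m\tau)^2$. Thus
$$\Big\|\sum\mathrm EB_i^2\Big\|\le\frac{Cd}{n'(m\tau)^2}\le\frac C{\log^3n}.$$

Next, $n'\|B_i\|$ is at most a constant times the sum, over the two curves, of $1+|\xi|^2+|\bar\zeta|^2+m^{-2}\sum_j|\zeta_j|^2$. The $L^{32}$ norm of $|\zeta_j|$ is at most $C(dn^{1/8}/\tau)^{1/2}$. By the Marcinkiewicz–Zygmund inequality, applied given $X$, the bound for $|\bar\zeta|$ has an extra factor $m^{-1/2}$. Hence $n'\|B_i\|$ has $L^{16}$ norm at most $Cdn^{1/8}/(m\tau)$, and
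$$\big(\mathrm E\max_i\|B_i\|^2\big)^{1/2}\le\frac{Cn^{1/16}\,dn^{1/8}}{n'm\tau}\le Cn^{-1/16}.$$
By (S.4) and Markov's inequality, $\|T(\widehat R_V-R_V)T\|\le1/2$ with the stated probability. ∎

In the next lemma, $\bar f$ is the step function of bin maxima of $f$. The step kernel $\tilde Q$ is (2) computed from the working model and the true $f$, and $\tilde I(s,t)=\bar f(s)\bar f(t)\tilde Q(s,t)$. We write $\tilde Q_{xy}$ and $\tilde I_{xy}$ for their values on $\mathcal B_{a(x)}\times\mathcal B_{a(y)}$. Finally, $\circ$ is the entrywise product and $\xi=\int fX\phi$.

**Lemma S.4** *Suppose that $(\mu,R,\sigma^2)$ converges uniformly, and let $\eta>0$. There are $J$ and a working model such that, with the true $r$, any fixed $c$ and all large $n$:*

*(i) $f\ge(1-\eta)\bar f$ and $\tilde I\ge(1-\eta)I$ pointwise;*

*(ii) $\|\mathrm EY-\tilde Q\circ\mathrm E(\xi\xi^{\rm T})\|_F=o(\omega^*)$;*

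*(iii) for every symmetric $B$, $\ \mathrm{var}\{\mathrm{tr}(YB)\}\le\dfrac{2(1+\eta)}{m(m-1)}\sum_{x,y}\tilde I_{xy}B_{xy}^2$.*

**Proof.** Take $J$ large, and take a working model of the type given by (C.4) that is uniformly close to the limit. Then (i) holds by continuity.

*Sparse data.* Fix $t_3,\dots,t_m$ and the bins of $t_1$ and $t_2$. Then $\tilde P$ is constant, and
$$\mathrm E(e_1e_2-\tilde P_{12}\mid t_1,\dots,t_m)=(\tilde P_{11}\tilde P_{22}+\tilde P_{12}^2)\,\mathrm E\{X(t_1)X(t_2)\}+h_1(t_1)+h_2(t_2).$$
Each $h_i(t)$ is a bounded linear combination of $1$, $\mu(t)$, $\sigma^2(t)$, $\mathrm EX^2(t)$ and $\mathrm E\{X(t)X(t_l)\}$, $l\ge3$. It is therefore bounded in $H^r$.

Multiply by $f(t_1)f(t_2)\phi(t_1)\phi(t_2)^{\rm T}$ and integrate. The first term gives $\tilde Q\circ\mathrm E(\xi\xi^{\rm T})$. By (S.3) and Lemma S.2, the others have norm $O(\kappa^{-r}\kappa^{-r-1/2})=o(\omega^*)$. This proves (ii).

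For (iii), let $\mathsf B_{jk}=\phi(t_j)^{\rm T}B\phi(t_k)1_{j\ne k}$ and $F=\tilde P^{1/2}\mathsf B\tilde P^{1/2}$. Then
$$m(m-1)\,\mathrm{tr}(YB)=z^{\rm T}Fz-\mathrm{tr}F,\qquad z=\tilde P^{-1/2}e .$$
Given the times, $z$ is normal, with mean and covariance as close to $0$ and the identity as we wish. Since $m$ is fixed, continuity bounds the conditional second moment of the right side by $2(1+\eta/2)\|F\|_F^2$. Now
$$\|F\|_F^2=\sum_{j\ne k,\ l\ne l'}\tilde P_{l'j}\mathsf B_{jk}\tilde P_{kl}\mathsf B_{ll'} .$$
The terms with $\{j,k\}=\{l,l'\}$ have total expectation at most $m(m-1)\sum\tilde I_{xy}B_{xy}^2$.

In any other term one of $j,k$, say $j$, is not in $\{l,l'\}$. Averaging $t_j$ within its bin replaces $\phi(t_j)$ by a vector of length $o(1)$, by Lemma S.2. By the Cauchy–Schwarz inequality, the term has expectation $o(\|B\|_F^2)$. As $\tilde I$ is bounded below, (iii) follows.

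*Dense data.* Condition on $X$ and $\widehat X$. The $m'=m-m_0$ vectors $e_j\phi(t_j)$ are independent, with mean $\bar\xi=\int f(X-\widehat X)\tilde\sigma^{-2}\phi$. The part of $\bar\xi$ due to $X$ has length at most $C\kappa^{-r}\|X\|_{H^r}$. The part due to $\widehat X$ has length at most $C\kappa^{-r-1/2}\|\widehat X\|_\infty$, and $\|\widehat X\|_\infty$ has bounded moments. Since $\mathrm EY=\mathrm E(\bar\xi\bar\xi^{\rm T})$, (ii) follows.

The conditional second moment matrix $\Gamma$ of these vectors satisfies
$$\Gamma\preceq\gamma\,\mathrm{diag}(\bar f_{a(x)}/\tilde\sigma^2_{a(x)}),\qquad\gamma=\|\{\sigma^2+(X-\widehat X)^2\}/\tilde\sigma^2\|_\infty .$$
The oscillation of $X$ on a bin is at most $J^{-1/2}\|X'\|$, and $m_0\to\infty$. Hence $\mathrm E\|X-\widehat X\|_\infty^4\le CJ^{-2}+o(1)$, and we can arrange that $\mathrm E\gamma^2\le1+\eta/2$.

The variance formula for a U-statistic and the law of total variance give
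$$\mathrm{var}\{\mathrm{tr}(YB)\}\le\frac{2\,\mathrm E\,\mathrm{tr}(\Gamma B\Gamma B)}{m'(m'-1)}+\frac4{m'}\mathrm E(\bar\xi^{\rm T}B\Gamma B\bar\xi)+\mathrm E(\bar\xi^{\rm T}B\bar\xi)^2 .$$
Here $\mathrm{tr}(\Gamma B\Gamma B)\le\gamma^2\sum\tilde I_{xy}B_{xy}^2$ and $m'\sim m$. The last two terms are at most $C(m^{-1}\kappa^{-2r}+\kappa^{-4r})\|B\|_F^2$. This is $o(m^{-2})\|B\|_F^2$, because $m\kappa^{-2r}\asymp(K/n)^{1/2}\log^{10r}n\to0$. ∎

The last lemma is the main step. It shows that one small subspace meets all directions above the threshold at once.

**Lemma S.5** *Let $\ell,q$ be as in Step 2, let $\eta>0$ be fixed, and let $\Lambda\ge1$ be a fixed power of $\log n$. Suppose that $D$ is at least a fixed positive power of $n$ and that $\log(D/d)=o(\ell)$. Let $S_i=S+G_i$, $i\le q$, be independent symmetric $D\times D$ matrices with mean $S$. Assume that*
$$\mathrm{var}\{\mathrm{tr}(G_iB)\}\le2q\sum_{x,y}\nu_{xy}B_{xy}^2\quad\text{for all symmetric }B, \tag{S.5}$$
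*where $\nu$ is symmetric, $\|\nu\|\le1$ and $0\le\nu_{xy}\le C/D$. Let $A$ be a nonrandom operator into $\mathbb R^D$ with $AA^{\rm T}\preceq S+\eta$, and assume $\|A\|_F,\|S\|_F\le\Lambda$.*

*Define $Z$ and $U_1$ as in Step 2. Then, with probability tending to one,*
$$|\Pi_{U_1}y|\ge(\Lambda^2\log n)^{-1}\quad\text{for all }y=Ah\text{ with }\|h\|\le1\text{ and }|y|^2\ge1+3\eta .$$

**Proof.** *Pure noise products.* Let $\mathcal G_j$ be the average of $G_{i_1}\cdots G_{i_j}$ over distinct indices, with $\mathcal G_0=1$. We claim that
$$\mathrm E|\mathcal G_ju|^2\le C|u|^2\qquad\text{for all }j\le\ell\text{ and all nonrandom }u. \tag{S.6}$$
The vector $\mathcal G_ju$ is affine in each $G_i$, so its second moment is monotone in the covariance of each $G_i$. By (S.5), we may replace the $G_i$, one at a time, by independent centered Gaussian matrices with
$$\mathrm E(G_{xy}G_{x'y'})=q\nu_{xy}(1_{x=x',\,y=y'}+1_{x=y',\,y=x'}).$$
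With $(q)_j=q(q-1)\cdots(q-j+1)\ge q^j/2$, we then have
$$\mathrm E|\mathcal G_ju|^2=(q)_j^{-1}\sum_\pi\mathrm E\langle G_1\cdots G_ju,\ G_{\pi(1)}\cdots G_{\pi(j)}u\rangle ,$$
where $\pi$ runs over permutations of $1,\dots,j$.

Expand the two products along index paths $x_0,\dots,x_j$ and $x_0'=x_0,x_1',\dots,x_j'$. This gives $2^jj!$ terms. Each term identifies the steps of the second path with those of the first, in some order and orientation.

Suppose a term forces no equality among $x_0,\dots,x_j$. Then the second path starts at an end of a simple path and uses each of its edges once, so it is the same path. There is just one such term, and for $j\ge1$ it equals
$$q^j\sum_x(\nu^j\mathbf 1)_xu_x^2\le Cq^j|u|^2 .$$
The inequality holds because each row of $\nu$ has length at most $CD^{-1/2}$ and $|\nu^{j-1}\mathbf 1|\le D^{1/2}$.

Every other term has at most $j$ free indices. Using $2|u_{x_j}u_{x_j'}|\le u_{x_j}^2+u_{x_j'}^2$, it is at most $(Cq/D)^jD^{j-1}|u|^2$. Since $(2C)^\ell\ell!=n^{o(1)}=o(D)$, the claim (S.6) follows.

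*Mixed products.* Return to the original matrices. Applied to each entry, (S.5) gives $\mathrm E\|B_0G_iB_1\|_F^2\le(Cq/D)\|B_0\|_F^2\|B_1\|_F^2$. By conditioning, for distinct indices and nonrandom $B_0,\dots,B_j$,
$$\mathrm E\|B_0G_{i_1}B_1\cdots G_{i_j}B_j\|_F^2\le(Cq/D)^j\prod_{i=0}^j\|B_i\|_F^2 .$$
Suppose that $j\le\ell$, that $k$ of the $B_i$ have Frobenius norms with product at most $\Lambda^{\ell+2}$, and that the others are identities. The bound is then
$$n^{o(1)}D^{1-k}. \tag{S.7}$$

*Three estimates.* Let $\Pi$ be the spectral projection of $S$ on $(1+\eta,\infty)$. Let $T=S^{-\ell}\Pi$, the inverse being taken on the range of $\Pi$. Then $\|\Pi\|_F\le\Lambda$ and $\|T\|\le(1+\eta)^{-\ell}$. We show that
$$\|Z\|_F=O_p(D^{1/2}),\qquad\|ZT\|_F=O_p(\Lambda),\qquad\Lambda\|A^{\rm T}(ZT-\Pi)\|_F=o_p(1). \tag{S.8}$$
Split $Z$ into $2^\ell=n^{o(1)}$ averages, according to which positions carry $S$ and which carry a $G_i$.

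- In $Z$, the pure noise term is bounded by (S.6). All other terms have $k\ge1$ in (S.7).
- In $ZT$, the terms in which no $S$ precedes a $G_i$ are $\mathcal G_jS^{-j}\Pi$, $0\le j\le\ell$. By (S.6), their Frobenius norms have root mean square at most $C\Lambda(1+\eta)^{-j}$. All other terms have $k\ge2$.
- In $A^{\rm T}ZT$, the noise-free term is $A^{\rm T}\Pi$. All other terms have $k\ge2$, because of the factors at the two ends.

*Conclusion.* Let $y$ be as in the statement, so $|y|\le\Lambda$. Every unit vector $u$ with $\Pi u=0$ satisfies $(u^{\rm T}y)^2\le u^{\rm T}Su+\eta\le1+2\eta$. Hence $|\Pi y|^2\ge\eta$, and the last part of (S.8) gives $y^{\rm T}ZTy\ge\eta-o_p(1)$.

On the other hand, $\|(1-\Pi_{U_1})Z\|\le\|Z\|_F/\sqrt d$. The first two parts of (S.8) therefore give
$$y^{\rm T}ZTy\le|\Pi_{U_1}y|\,O_p(\Lambda^2)+O_p\{\Lambda^2(D/d)^{1/2}(1+\eta)^{-\ell}\}.$$
The last term is $o_p(1)$. All these bounds are uniform in $y$, and the lemma follows. ∎

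## S.3 Proof of Theorem 1

Condition on the training sample and apply Lemma S.3 to the space $V$ of each admissible configuration. With probability $1-O(1/\log n)$, every output of Step 3 is at most $\mathrm{rank}(R_V)\le p_0$. It is also at least the number of eigenvalues of $R_V$ above $3\tau(d')$. It remains to find one configuration for which that number is at least $p=p\{(1+\epsilon)\omega^*\}$.

*Choice of configuration.* By a subsequence argument we may assume that $(\mu,R,\sigma^2)$ converges uniformly. Then $K^*/N^{1/(4r+1)}$ converges. Assume $\epsilon\le1$, and choose $\eta>0$ so small that
$$(1+\epsilon-5\eta)(1-\eta)^{1/2}(1+\eta)^{-3}\ge1+3\eta. \tag{S.9}$$
Take the true $r$, and take $J$ and the working model from Lemma S.4. Apply Lemma S.1 to $\tilde I$ to obtain $b^*$, $g$ and $\lambda$. By Lemma S.4(i), $\lambda\ge(1-\eta)\mathcal I$. Choose rationals $b_a$ and $c$ such that, for large $n$,
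$$b_a^*\le b_a\le(1+\eta)b_a^*,\qquad K^*\le K\le(1+\eta)K^*.$$
This configuration is eventually in the list, and it is admissible by Lemma S.2.

*Low frequencies.* Let $v=R^{1/2}h$ with $\|h\|\le1$. Then $v\otimes v\preceq R$. Also $v=\mathrm E\{\zeta(X-\mu)\}$ for a centered variable $\zeta$ of variance at most one, so (C.3) gives $\|v^{(r)}\|^2\le L$.

Apply Lemma S.3 to $V_0$ with $\tau_0=\tau(|\mathcal X_0|)\asymp\omega^*/\sqrt{\log n}$. On the resulting event, every unit $u\in V_0$ orthogonal to $U_0$ satisfies
$$\langle u,fv\rangle^2\le\langle u,R_{V_0}u\rangle\le2\widehat\omega_{d+1}+\tau_0\le3\|f\|_\infty^2\omega_{d+1}+2\tau_0=o(\omega^*),$$
where the last step uses (S.2). Thus, uniformly in $h$,
$$\|\Pi_{U_0}(fv)\|^2\ge\|\Pi_{V_0}(fv)\|^2-o(\omega^*). \tag{S.10}$$

*High frequencies.* By Lemma S.4(iii), the matrices of Step 2 satisfy (S.5) with $\nu_{xy}=(1+\eta)^2M_x\tilde I_{xy}M_y/N$. The sum of $w_x^2$ over $x\in\mathcal X_1$ in one bin is the same for all bins, and is at most $(1+\eta)c_2K/J$. Therefore
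$$\|\nu\|\le\theta^2:=(1+\eta)^5c_2K\lambda/N\asymp\omega^{*2}.$$
Also $\max\nu_{xy}\le C\theta^2/D$, where $D=|\mathcal X_1|$.

Write $\bar v=fv/\bar f$ and $\bar v_x=\langle\bar v,\phi_x\rangle$. Define $A$ by $(Ah)_x=M_x^{1/2}g_{a(x)}\bar v_x$ for $x\in\mathcal X_1$. We have $gg^{\rm T}\preceq\tilde I$ and $\mathrm{cov}(\xi)\preceq\mathrm E(\xi\xi^{\rm T})$, so the Schur product theorem gives
$$AA^{\rm T}\preceq M^{1/2}\{\tilde Q\circ\mathrm E(\xi\xi^{\rm T})\}M^{1/2}.$$
By Lemma S.4(ii), the right side is within $o(\theta)$ of $S=\mathrm ES_i$ in Frobenius norm. By (S.3), its trace is at most $C\kappa^{-2r}\le C\theta\log^{10r}n$. So Lemma S.5 applies to $S_i/\theta$ and $A/\theta^{1/2}$.

For a unit vector $u\in U_1$, the number $u^{\rm T}Ah$ is the inner product of $fv$ with an element of $V$ of bounded norm. Hence, with probability tending to one, for all $\|h\|\le1$,
$$|Ah|^2\ge(1+3\eta)\theta\quad\text{implies}\quad\|\Pi_V(fv)\|^2\ge\omega^*/(\log n)^C. \tag{S.11}$$

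*Combining the two.* Let $h$ be any unit vector in $\mathrm{span}(\psi_1,\dots,\psi_p)$, so that $\|v\|^2\ge(1+\epsilon)\omega^*$. If $\sum_{\mathcal X_0}\bar v_x^2\ge\eta\omega^*$, then (S.10) gives the conclusion of (S.11).

Suppose instead that this sum is below $\eta\omega^*$. By (S.3) and (5),
$$\sum_xw_x\langle v,\phi_x\rangle^2\ge\|v\|^2-L/(\pi K)^{2r}\ge\|v\|^2-\omega^*/(4r+1).$$
Since $\|\bar v\|\le\|v\|$ and $\|\bar v-v\|\le\eta\|v\|$, replacing $v$ by $\bar v$ changes the left side by at most $2\eta\|v\|^2$. Using $b_ag_a^2\ge\lambda$, then (S.1) and (S.9), we get
$$|Ah|^2\ge\lambda\sum_{\mathcal X_1}w_x\bar v_x^2\ge\lambda(1+\epsilon-5\eta)\frac{4r}{4r+1}\omega^*=\lambda(1+\epsilon-5\eta)\Big(\frac{c_2K^*}{N\mathcal I}\Big)^{1/2}\ge(1+3\eta)\theta .$$

In both cases $\|\Pi_V(fR^{1/2}h)\|^2\ge\omega^*/(\log n)^C$, and this holds on the unit sphere of a $p$-dimensional space. So $R_V$ has $p$ eigenvalues at least this large. They exceed $3\tau(d')$ for large $n$, because
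$$\tau(d')\le C\omega^*(\log n)^2\exp\{-(\log n)^{1/3}/2\}.$$
This completes the proof. ∎

## S.4 Proof of Theorem 2

*A random component.* Choose $\eta>0$ with $(1+\eta)^2(1-\epsilon/2)<1$ and $(1-\eta)(1-\epsilon/2)>1-\epsilon$. The kernels $I$ are relatively compact. So for each $n$ we can pick, from a fixed finite set, a function $b$ as in (3) with $\|bIb\|\le(1+\eta)\mathcal I$.

Fix a large integer $k_0$. In this section put $J=\lfloor K^*/k_0\rfloor$ and $K=k_0J\sim K^*$. Divide $[0,1]$ into $J$ equal cells, and let $b_a$ be the average of $b$ on cell $a$. Let $\phi_{ak}$, $k\le k_0$, be the first orthonormal eigenfunctions of $\int(u^{(r)})^2$ on $H_0^r$ of that cell, extended by zero. With independent random signs $\varsigma_{ak}$, put
$$v=\sum_{a,k}\varsigma_{ak}\alpha_{ak}\phi_{ak},\qquad\alpha_{ak}^2=\frac{(1-\epsilon/2)\,\omega^*b_a}{c_1K}\{1-(k/k_0)^{2r}\}.$$
The $\phi_{ak}$ are orthogonal, and so are their $r$th derivatives. By Riemann sums, (5) and (S.1), we can fix $k_0$ so that for large $n$
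$$\|v\|^2\ge(1-\eta)(1-\epsilon/2)\omega^*,\qquad\|v^{(r)}\|^2\le(1+\eta)(1-\epsilon/2)L, \tag{S.12}$$
$$N\sum_k\alpha_{ak}^4\le(1+\eta)(1-\epsilon/2)^2\,\frac{b_a^2}{J\mathcal I}. \tag{S.13}$$
Since $k_0$ is fixed, we also have $\alpha_{ak}^2\le C\omega^*/K$ and $\|v^{(i)}\|_\infty^2\le C\omega^*K^{2i}$ for $i\le r$.

*The alternatives.* Choose $C_0$ with $v^2\le C_0\omega^*/2$. Choose a smooth $\Phi$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\Phi^2(x-i)=1$. Put
$$h_i(t)=\{C_0\omega^*-v^2(t)\}^{1/2}\Phi(Kt-i),\qquad F=\sum_ih_i\otimes h_i .$$
Then $F(t,t)=C_0\omega^*-v^2(t)$, $|F|\le C_0\omega^*$, and $F(s,t)=0$ for $|s-t|>2/K$. There are $O(K)$ nonzero $h_i$, their supports have bounded overlap, and $\|h_i\|_{H^r}^2\le C\omega^*K^{2r-1}\le C/K$. Hence $\mathcal L(F)=O(1/K)$, and $F$ adds $O(1)$ to $\mathrm E\|X\|_{H^r}^2$.

In the three cases, the covariance and error variance of the alternative are
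$$\text{(a) }(R+v\otimes v+F,\ \sigma^2-C_0\omega^*),\qquad\text{(b) }(R+v\otimes v,\ \sigma^2-v^2),\qquad\text{(c) }(R+v\otimes v,\ \sigma^2).$$
All satisfy (C.2) with a common bound and are uniformly within $O(\omega^*)$ of the null.

Let $\Pi_0$ project on the range of $R$, and let $R_r$ be the covariance operator of $X^{(r)}$. By (S.2), $p_0=o(K)$. Orthogonality gives $\mathrm E_\varsigma\|\Pi_0v\|^2\le Cp_0\omega^*/K$ and $\mathrm E_\varsigma\|R_r^{1/2}v^{(r)}\|^2\le C/K$. So, on a set of signs of probability at least $3/4$,
$$\|\Pi_0v\|^2=o(\omega^*),\qquad\|R_r^{1/2}v^{(r)}\|=o(1). \tag{S.14}$$

For $B\succeq0$, the operator $B+u\otimes u$ has the same nonzero eigenvalues as the block operator with diagonal blocks $B$ and $\|u\|^2$ and off-diagonal block $B^{1/2}u$. Apply this with $B=R_r$, and with $B=\omega^*\Pi_0\preceq R$. Under (S.14),
$$\mathcal L(R+v\otimes v)\le\max\{\mathcal L(R),\|v^{(r)}\|^2\}+o(1),\qquad\omega_{p_0+1}(R+v\otimes v)\ge\min(\omega^*,\|v\|^2)-o(\omega^*).$$
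With (S.12), this proves (i), (ii) and the rank statements for such signs.

*The second moment.* For dense data, the null and the alternatives arise from their versions with $\mu=0$ and $R=0$ by adding independent copies of the null process to the curves. This randomization cannot help a test. In that case we may therefore take $\mu=0$ and $R=0$ below, so that $P$ is diagonal. The first formula in (2) then gives $Q$ in both regimes.

Let $v,v'$ correspond to signs $\varsigma,\varsigma'$. Let $\Delta,\Delta'$ be the resulting changes in the covariance matrix of one curve, given its times. Their Frobenius norms are $O(m\omega^*)\to0$. A Gaussian integral shows that the product of the two likelihood ratios has null expectation
$$\big\{\mathrm E_t\det(1-P\Delta P\Delta')^{-1/2}\big\}^n\le\exp\Big\{\frac n2\mathrm E_t\,\mathrm{tr}(P\Delta P\Delta')+Cn(m\omega^*)^4\Big\}, \tag{S.15}$$
where $\mathrm E_t$ averages over the times. Here $n(m\omega^*)^4\asymp K^2/n=O(1)$.

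In case (b), $\Delta_{jk}=v(t_j)v(t_k)1_{j\ne k}$. Using this matrix, and its analogue for $v'$, in the other cases changes the exponent by $O(1)$. In case (a) the change is at most $CN\omega^{*2}/K$, by the size and support of $F$. In case (c) it is at most $Cnm\omega^{*2}\le CK/m$, and $K=O(m)$ there.

So the exponent in (S.15) is
$$\frac n2\sum_{j\ne k,\ l\ne l'}\mathrm E_t\{P_{l'j}P_{kl}\,v(t_j)v(t_k)v'(t_l)v'(t_{l'})\}+O(1)=\frac12\varsigma'^{\rm T}(\mathsf T_v+\mathsf E_v)\varsigma'+O(1).$$
Here $\mathsf T_v$ and $\mathsf E_v$ are symmetric $K\times K$ matrices. The first collects the terms with $\{j,k\}=\{l,l'\}$ and the second collects the rest.

*The main term.* For a unit vector $y$ put $v_y=\sum y_{ak}\alpha_{ak}\phi_{ak}$. Then
$$y^{\rm T}\mathsf T_vy=N\iint I(s,t)\,(vv_y)(s)\,(vv_y)(t)\,ds\,dt .$$
By Lemma S.1(i), $\mathsf T_v\succeq0$. By Mercer's theorem,
$$\mathrm{tr}\,\mathsf T_v\le N\max\alpha_{ak}^2\int I(t,t)v^2(t)\,dt\le C.$$

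Replace $I$ by its values $I_{aa'}$ at the cell midpoints. By equicontinuity, this changes the quadratic form by $o(N\|v\|^2\|v_y\|^2)=o(1)$. The integral of $vv_y$ over cell $a$ is at most $(\sum_k\alpha_{ak}^4)^{1/2}(\sum_ky_{ak}^2)^{1/2}$ in absolute value. So (S.13) gives, uniformly in $v$,
$$\|\mathsf T_v\|\le\frac{(1+\eta)(1-\epsilon/2)^2}{\mathcal I}\,\|(b_aI_{aa'}b_{a'}/J)_{a,a'}\|+o(1)\le1-\epsilon/2$$
for large $n$.

*The remainder.* For dense data $\mathsf E_v=0$. For sparse data there are a fixed number of terms. Each has the form $\iint k_v(s,t)v'(s)v'(t)\,ds\,dt$, with
$$k_v(s,t)=nf(s)f(t)\,\mathrm E_t\{P_{l'j}P_{kl}\,v(t_j)v(t_k)\mid t_l=s,\ t_{l'}=t\}.$$
One of $j,k$, say $j$, is not in $\{l,l'\}$. Integrating $t_j$ first gives the inner product of $v$ with a bounded function that does not depend on the signs. Its mean square over the signs is at most $C\omega^*/K$. As $v^2(t_k)\le C\omega^*$, we get $\mathrm E_\varsigma\iint k_v^2\le Cn^2\omega^{*2}/K$. Therefore
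$$\mathrm E_\varsigma\|\mathsf E_v\|_F^2\le C(\omega^*/K)^2\,n^2\omega^{*2}/K\le C/K .$$

Let $\mathcal A_n$ correspond to the signs that satisfy both (S.14) and $\|\mathsf E_v\|_F^2\le C'/K$. For large $C'$ this set has probability at least $1/2$. On it, $(\mathsf E_v^2)^{1/2}$ has norm $o(1)$ and trace at most $K^{1/2}\|\mathsf E_v\|_F\le C$. Thus $B_v=\mathsf T_v+(\mathsf E_v^2)^{1/2}$ is positive semidefinite, dominates $\mathsf T_v+\mathsf E_v$, and satisfies $\|B_v\|\le1-\epsilon/4$ and $\mathrm{tr}B_v\le C$.

*Conclusion.* Let $z$ be a standard normal vector. Since $\cosh x\le e^{x^2/2}$,
$$\mathrm E_{\varsigma'}e^{\varsigma'^{\rm T}B_v\varsigma'/2}=\mathrm E_z\mathrm E_{\varsigma'}e^{z^{\rm T}B_v^{1/2}\varsigma'}\le\det(1-B_v)^{-1/2}\le e^{2\,\mathrm{tr}B_v/\epsilon}\le C .$$
Restricting both sign vectors to $\mathcal A_n$ costs at most a factor of four. So the uniform mixture over $\mathcal A_n$ has a likelihood ratio with bounded second moment under the null. By the Cauchy–Schwarz inequality,
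$$\min_{\mathcal A_n}\mathrm{pr}(\text{reject})\le C\,\{\mathrm{pr}_{\rm null}(\text{reject})\}^{1/2}$$
for every test. This proves (iii). ∎
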